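\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\runin}[1]{\vspace{0.35cm}\noindent\textbf{#1}.}

\begin{document}

\title{Counting Pairs in Composite Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the main theorem of Boerma, Tsyvinski, Wang, and Zhang on sorting with concave costs of skill gaps. If workers and jobs follow mixtures of $n$ and $m$ normal distributions, or their discretizations on a common grid, then no layer of the assignment problem holds more than $n+m-1$ pairs. We replace the normal components by binomial ones. Two observations on the signs of a finite sequence, together with the central limit theorem for coin tosses, then give the bound. We also give a short proof that their hierarchical mechanism solves the dual problem, for any optimal assignment of finitely many mismatched types whose pairs do not intersect.

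\vspace{0.3cm}
\noindent\textbf{JEL-Codes}: C78, C61, J31
\end{abstract}

\section{Introduction}

In the assignment model of \citet{Becker}, supermodularity or submodularity of output settles who works in which job. When the cost of a skill gap is concave, neither property holds and the shapes of the skill distributions matter. \citet*{BTWZ}, henceforth BTWZ, call the resulting pattern composite sorting. Their assignment problem splits into layers that can be solved one at a time, so its difficulty depends on how large a layer can be.

The main theorem of BTWZ answers this question. With a mixture of $n$ normal distributions for workers and of $m$ for jobs, a layer has at most $n+m-1$ pairs, before and after discretization. Their proof deconvolves the component of smallest variance, which turns it into a point mass, and proceeds by induction. It therefore needs a notion of sign changes for densities with point masses added, the theorem that Gaussian smoothing diminishes sign changes, and an approximation argument extending that theorem to point masses.

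Our main contribution is a proof of the full statement (Theorem \ref{t:pairs}) that needs none of these. We approximate all components at once by binomial distributions on one lattice. The difference between the two mixtures is then a finite sequence, built by inserting $n+m$ masses and averaging neighboring entries. Averaging creates no sign change, and each insertion after the first creates at most two. The only result used without proof is the de Moivre--Laplace theorem.

Our second contribution, independent of the first, concerns wages. BTWZ construct the dual solution region by region, starting from a finite optimal assignment of mismatched workers and jobs with non-intersecting pairs. We verify their construction (Theorem \ref{t:dual}) using linear programming duality and one inequality between four skills.

\runin{Related Literature} Behind Theorem \ref{t:pairs} is the fact that a linear combination of $N$ normal densities changes sign at most $2N-2$ times. This bound and the deconvolution argument go back to \citet*[Proposition 7]{KMV}, who rely on a theorem of \citet{HG} on the heat equation. BTWZ rely on \citet{Karlin} instead. Self-contained proofs are given by \citet[Appendix B.3]{ZZ} and \citet*[Appendix G.1]{NLRH}. Both first establish that Gaussian smoothing of a signed measure does not add sign changes, a step that our proof does not require.

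Closest to our argument is work on sparse polynomials. \citet[Proposition 2.4 of the arXiv version]{Avendano} shows that the coefficients of a linear combination of $N$ polynomials $t^{d}(1+t)^{k}$ change sign at most $2N-2$ times. Our count on the lattice is his, and we prove it in full. The idea of approaching Gaussian smoothing by repeated averaging is also well known; see, for example, \citet{Lindeberg}. What we add is to approximate the entire signed mixture before counting. Avenda\~no's count then gives the normal bound after a single limit. We have not seen this derivation elsewhere.

For wages, the inequality that we use is the standard uncrossing inequality for concave costs \citep{McCann}. BTWZ use instances of it in their case analysis. We apply it along the tree of nested pairs, which handles all cases together.

\section{Model}

This section recalls the setting of BTWZ.

\subsection{Environment}

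Worker skills $x$ have distribution function $F$, and job difficulties $z$ have distribution function $G$. Pairing $x$ with $z$ costs
\[
c(x,z)=\begin{cases}\bar c(z-x)&\text{if }z\ge x,\\ \underline c(x-z)&\text{if }z<x,\end{cases}
\]
where $\bar c$ and $\underline c$ are nondecreasing and concave on $[0,\infty)$ and vanish at zero. An assignment $\pi$ is a joint distribution with marginals $F$ and $G$. Its pairs are the points of its support.

\subsection{Planning Problem}

An assignment is optimal if it minimizes $\int c\dd\pi$. The dual problem is to maximize $\int\phi\dd F+\int\psi\dd G$ subject to $\phi(x)+\psi(z)\le c(x,z)$. The mismatch penalties $\phi$ and $\psi$ are the amounts by which wages and firm values fall short of each side's own contribution to output.

\section{Characterizing Optimal Sorting}

This section defines layers, states the main theorem, and explains its proof.

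\subsection{Layers}

The measure of underqualification is $H=F-G$. It rises where workers are in excess and falls where jobs are.

\begin{definition}
The \underline{layer} at level $\tau$ has a worker at each skill where $H$ crosses $\tau$ from below, and a job at each skill where $H$ crosses $\tau$ from above. When $H$ is a step function, $\tau$ is taken strictly between two consecutive values in the range of $H$.
\end{definition}

\noindent An optimal assignment can be found by pairing workers and jobs within each layer (see BTWZ, who attribute this observation to \citet{Aggarwal}). This motivates the theorem but plays no role in its proof. We use only that $k$ pairs in a layer take up $2k$ crossings.

\subsection{Characterization}

The discretization of $F$ on skill levels $s_1<\dots<s_K$ is the distribution function $\hat F$ that equals $0$ below $s_1$, equals $F(s_i)$ on $[s_i,s_{i+1})$, and equals $1$ from $s_K$ on. We define $\hat G$ in the same way on the same levels.

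\begin{theorem}\label{t:pairs}
\textit{Pairs per Layer} (BTWZ, Theorem 1). Let $F$ and $G$ be mixtures of $n$ and $m$ normal distributions. Then every layer of $F-G$ has at most $n+m-1$ pairs. So does every layer of $\hat F-\hat G$, for any skill levels $s_1<\dots<s_K$.
\end{theorem}

\noindent The proof is in Appendix \ref{a:pairs}. An example shows the idea. Spread eight workers over four adjacent skills by three coin tosses, giving $(1,3,3,1)$, and eight jobs by one toss, giving $(0,4,4,0)$. A toss splits each mass equally between two neighboring positions. We can therefore compute the excess supply of workers in one pass, provided that the jobs enter when one toss remains:
\[
(8)\xrightarrow{\text{toss}}(4,4)\xrightarrow{\text{toss}}(2,4,2)
\xrightarrow{\text{jobs enter}}(2,-4,2)\xrightarrow{\text{toss}}(1,-1,-1,1).
\]
Sign changes appear only when the jobs enter. At that moment the jobs occupy a single position, so at most two appear.

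In general, $n+m$ components enter in order of decreasing variance. Excess supply then changes sign at most $2(n+m-1)$ times. Its cumulative sum consists of at most $2(n+m)-1$ monotone stretches, one too few for $n+m$ pairs. A violation of the theorem would be witnessed by finitely many strict inequalities, so it would already occur for binomial distributions with sufficiently many tosses.

\runin{Discussion} Components of equal variance enter at the same time and need no separate treatment. Since an increasing change of the skill scale preserves crossings, the theorem also covers the lognormal mixtures in the quantitative work of BTWZ.

\section{Wages and Firm Values}

This section turns to the dual problem for mismatched workers and jobs. As in BTWZ, $F$ and $G$ now have finite and disjoint supports. We fix an optimal assignment $\pi$ whose pairs do not intersect, meaning that the open intervals spanned by any two pairs are nested or disjoint.\footnote{The mechanism is defined only for such assignments. When $\bar c$ and $\underline c$ are strictly increasing and strictly concave, every optimal assignment qualifies; see the remark after Lemma \ref{l:uncross}.} The \textit{region} of a pair consists of that pair and all pairs nested in it. Its \textit{subpairs} are the maximal pairs strictly nested in it.

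The mechanism assigns a penalty $\phi$ to both ends of every pair. A skill that belongs to several pairs is treated as a separate copy in each. Take a pair $(x_0,z_0)$ whose subpairs $(x_1,z_1),\dots,(x_p,z_p)$ have been processed, and write $c_{ij}=c(x_i,z_j)$.
\begin{enumerate}
\item Shift $\phi$ by a constant on the region of each subpair so that
\begin{equation}\label{e:shift}
\phi(x_i)-\phi(z_j)\le\min\big(c_{ij},\;c_{i0}+c_{0j}-c_{00}\big)
\end{equation}
for all distinct $i,j\in\{1,\dots,p\}$.
\item Choose $\phi(z_0)$, freely if $p=0$, so that
\begin{equation}\label{e:end}
\max_{1\le i\le p}\big(\phi(x_i)-c_{i0}\big)\le\phi(z_0)\le\min_{1\le j\le p}\big(\phi(z_j)+c_{0j}\big)-c_{00},
\end{equation}
and set $\phi(x_0)=\phi(z_0)+c_{00}$.
\end{enumerate}
Once all pairs are processed, a final step shifts the regions of the outermost pairs so that $\phi(x_i)-\phi(z_j)\le c_{ij}$ for any two outermost pairs $i$ and $j$.\footnote{BTWZ write \eqref{e:shift} in the variables $\beta_k=\phi(x_{k-1})-\phi(x_k)$. Their rule for $\phi(z_0)$ always selects a point allowed by \eqref{e:end}, so Theorem \ref{t:dual} covers every run of their algorithm.}

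\begin{theorem}\label{t:dual}
\textit{Regional Hierarchical Mechanism} (BTWZ, Theorem 2). Let $F$ and $G$ have finite disjoint supports, and let $\pi$ be an optimal assignment with non-intersecting pairs. Each step of the mechanism can be carried out, whatever the earlier choices. All copies of a skill receive the same penalty, and $(\phi,-\phi)$ solves the dual problem. Differences of $\phi$ within a region are computed from the pairs of that region alone.
\end{theorem}

\noindent The proof is in Appendix \ref{a:dual}. The mechanism imposes the dual constraint between two pairs only when no third pair separates them. If a third pair does separate them, concavity makes the slack in their constraint at least the sum of two slacks involving the third pair. The imposed constraints thus imply all others.

\section{Conclusion}

With normal mixtures, layers are small because each component can be grown from a single lattice point by an averaging that creates no sign changes. With finitely many non-intersecting pairs, wages can be built region by region because dual constraints between separated pairs are redundant. These two observations give short proofs of the layer bound and of the hierarchical construction in BTWZ.

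\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{t:pairs}}\label{a:pairs}

We state a bound for signed mixtures, deduce Theorem \ref{t:pairs} from it, and then prove the bound. A list of real numbers \textit{alternates} if its terms are nonzero and consecutive terms have opposite signs.

\begin{theorem}\label{t:sign}
Let $\nu=\sum_{i=1}^N w_i\,\mathcal N(\mu_i,\sigma_i^2)$, with real weights $w_i$ and $\sigma_i>0$. If $B_1,\dots,B_r$ are disjoint intervals, listed from left to right, and $\nu(B_1),\dots,\nu(B_r)$ alternates, then $r\le 2N-1$.\footnote{Taking short intervals shows that the density of $\nu$ changes sign at most $2N-2$ times, which is Theorem 7 of BTWZ.}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:pairs}]
Let $N=n+m$, so that $H=F-G$ is the distribution function of a signed measure $\nu$ as in Theorem \ref{t:sign}. If the layer at level $\tau$ has $N$ or more pairs, then $H$ crosses $\tau$ at least $2N$ times. Hence $H-\tau$ alternates along some points $t_0<\dots<t_{2N}$. The $2N$ increments $H(t_l)-H(t_{l-1})=\nu\big((t_{l-1},t_l)\big)$ then alternate, contradicting Theorem \ref{t:sign}.\footnote{The bound is unchanged if points where $H$ merely touches $\tau$ are counted. For $F\ne G$, the function $H$ is analytic and not constant, so it both rises and falls between any two solutions of $H=\tau$. Thus $2N$ solutions again give $2N$ alternating increments.}

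The successive values of $\hat F-\hat G$ are the values of $H$ at $-\infty,s_1,\dots,s_{K-1},+\infty$, where $H(\pm\infty)=0$. A discretized layer with $N$ or more pairs therefore yields points $t_0<\dots<t_{2N}$ from this list, and the same contradiction.
\end{proof}

\noindent For a real sequence $a=(a_j)_{j\in\mathbb Z}$ with finite support, let $A(a)$ be the greatest length of an alternating subsequence. Define the averaging operator $T$ by $(Ta)_j=(a_{j-1}+a_j)/2$. The next lemma contains the two facts used by \citet{Avendano}.

\begin{lemma}\label{l:seq}
\textit{Averaging and Insertion}. (i) $A(Ta)\le A(a)$. (ii) Changing one entry of $a$ raises $A(a)$ by at most two.
\end{lemma}

\begin{proof}
(i) Let $Ta$ alternate along $j_1<\dots<j_r$. For each $l$, choose $i_l\in\{j_l-1,j_l\}$ such that $a_{i_l}$ has the sign of $(Ta)_{j_l}$. Then $i_l\le i_{l+1}$, and equality is impossible because the signs differ. So $a$ alternates along $i_1<\dots<i_r$.

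(ii) Take an alternating subsequence of the new sequence. If it uses the changed entry, delete that term and the next one, if there is one. What remains is an alternating subsequence of $a$.
\end{proof}

\noindent Let $S_k$ be the number of heads in $k$ tosses of a fair coin. The de Moivre--Laplace theorem states that $(2S_k-k)/\sqrt k$ converges in distribution to $\mathcal N(0,1)$ as $k\to\infty$. If $e_d$ is the sequence with a one at position $d$ and zeros elsewhere, then $T^ke_d$ is the probability mass function of $d+S_k$.

\begin{proof}[Proof of Theorem \ref{t:sign}]
Order the components so that $\sigma_1\ge\dots\ge\sigma_N$. For $\varepsilon>0$, set
\[
k_i=\lceil 4\sigma_i^2/\varepsilon^2\rceil,\qquad
d_i=\lfloor \mu_i/\varepsilon-k_i/2\rfloor,\qquad
a=\sum_{i=1}^N w_i\,T^{k_i}e_{d_i}.
\]
We have $k_1\ge\dots\ge k_N\ge k_{N+1}:=0$. The recursion
\[
a^{(0)}=0,\qquad a^{(i)}=T^{k_i-k_{i+1}}\big(a^{(i-1)}+w_ie_{d_i}\big)
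\]
ends at $a^{(N)}=a$. By Lemma \ref{l:seq}, $A(a^{(1)})\le1$ and each later step adds at most two. Hence $A(a)\le2N-1$ for every $\varepsilon$.

Now let $\varepsilon\to0$. Then $k_i\to\infty$, while the mean $\varepsilon(d_i+k_i/2)$ and the variance $\varepsilon^2k_i/4$ of $\varepsilon(d_i+S_{k_i})$ tend to $\mu_i$ and $\sigma_i^2$. By the de Moivre--Laplace theorem, for each $l$,
\[
\sum_{j:\,\varepsilon j\in B_l}a_j=\sum_{i=1}^N w_i\,\mathbb P\big(\varepsilon(d_i+S_{k_i})\in B_l\big)\longrightarrow\nu(B_l).
\]
For small $\varepsilon$, each $B_l$ therefore contains a point $\varepsilon j_l$ such that $a_{j_l}$ has the sign of $\nu(B_l)$. Thus $r\le A(a)\le2N-1$.
\end{proof}

\subsection{Proof of Theorem \ref{t:dual}}\label{a:dual}

Concavity enters only through the following inequality.

\begin{lemma}\label{l:uncross}
\textit{Uncrossing}. Let $x'\ne z'$. If one of $x,z$ lies in the closed interval between $x'$ and $z'$, and the other lies outside the open interval, then
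\[
c(x,z)+c(x',z')\ge c(x,z')+c(x',z).
\]
\end{lemma}

\begin{proof}
Our class of costs is preserved by exchanging workers with jobs and by reflecting the line. We may thus assume $x'\le x\le z'$. If $z\le x'$, monotonicity gives $c(x,z)\ge c(x',z)$ and $c(x',z')\ge c(x,z')$. If $z\ge z'$, the gaps $z-x$ and $z'-x'$ lie between the gaps $z'-x$ and $z-x'$ and have the same sum. Concavity of $\bar c$ gives the claim.
\end{proof}

\noindent If $(x,z)$ and $(x',z')$ intersect and $\bar c,\underline c$ are strictly increasing and strictly concave, the same proof gives a strict inequality. Two such pairs cannot both belong to an optimal assignment.

\begin{proof}[Proof of Theorem \ref{t:dual}]
\textit{The steps can be carried out}. By duality and complementary slackness for finite linear programs, there is a function $\phi^*$ on the two supports with $\phi^*(x)-\phi^*(z)\le c(x,z)$, with equality on the pairs of $\pi$. We use it only to show that admissible choices exist.

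In step 1, shift the region of subpair $i$ so that $\phi(x_i)=\phi^*(x_i)$. Then also $\phi(z_i)=\phi^*(z_i)$. For all $i,j$, the left side of \eqref{e:shift} is at most $c_{ij}$, and it equals
\[
\big(\phi^*(x_i)-\phi^*(z_0)\big)+\big(\phi^*(x_0)-\phi^*(z_j)\big)-c_{00}\le c_{i0}+c_{0j}-c_{00}.
\]
So step 1 has a solution, and the same shifts solve the final step. The calculation includes $i=j$, where \eqref{e:shift} does not depend on the shifts. Any solution of step 1 thus satisfies \eqref{e:shift} for all $i,j$, which makes the interval in \eqref{e:end} nonempty.

\textit{All dual constraints hold}. Form a tree in which the children of a pair are its subpairs, and the outermost pairs are the children of an added root. For the output of any run and any two pairs $u,v$, define the slack
\[
D(u,v)=c(x_u,z_v)-\phi(x_u)+\phi(z_v).
\]
The mechanism makes $D(u,u)=0$. It makes $D(u,v)\ge0$ when $u$ and $v$ are siblings or one is the parent of the other. Later shifts move both pairs together and preserve these relations.

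For any other $u,v$, the path between them has an interior vertex $g$ that is not its highest vertex. Exactly one of $u,v$ is in the region of $g$, so its ends lie in the closed interval of $g$. The other surrounds $g$ or lies beside it, so its ends lie outside the open interval of $g$. Lemma \ref{l:uncross} gives
\[
D(u,v)=D(u,v)+D(g,g)\ge D(u,g)+D(g,v).
\]
By induction on the length of the path, $D(u,v)\ge0$ for all $u,v$.

\textit{The output is optimal and regional}. If $u$ and $v$ share a worker or a job, then $D(u,v)$ and $D(v,u)$ are the difference between the penalties of the two copies and its negative. Both are nonnegative, so the copies agree. Hence $(\phi,-\phi)$ is well defined and feasible. Since $D(u,u)=0$ for every pair, its value is $\int c\dd\pi$, which no feasible dual pair exceeds. Finally, the steps that complete a region involve only its own pairs, and every later step changes $\phi$ on that region by a constant.
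\end{proof}

\end{document}
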